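\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}
\title[Acceleration versus perturbation resilience]{Acceleration versus bounded perturbation resilience for proximal forward-backward methods with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterates of the proximal gradient method converge to a minimizer under any summable errors. Superiorization relies on this property, called bounded perturbation resilience, and FISTA lacks it. We determine to what extent an arbitrary method can combine it with acceleration when the size of the errors is unknown. In the worst case the two are incompatible: for every resilient method, even an adaptive or randomized one, finitely many initial errors of arbitrarily small total size force a worst-case gap of at least $c/k$ from then on. On each fixed problem they are compatible: we construct a method whose iterates converge strongly under all summable and all polynomially decaying errors. Under errors of order $k^{-\omega}$ it attains the optimal rate $O(k^{-\min\{\omega,2\}})$, for every rational $\omega>0$ and without knowing $\omega$. A restriction of this kind on $\omega$ is necessary: one deterministic method can have both convergence and the optimal rate over a family of error decay rates if and only if the family has countably many orders of magnitude.
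\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background:}
Regularized inverse problems often lead to minimizing $F=f+g$ over a real Hilbert space, where $f$ and $g$ are convex and $f$ has a Lipschitz derivative. The basic tool is the forward-backward operator $T$, which performs a gradient step on $f$ and then a proximal step on $g$. Iterating $T$ (the method called ISTA) gives the rate $O(1/k)$ in the function values. Adding Nesterov's momentum \cite{Nesterov} gives FISTA \cite{BT} and the rate $O(1/k^2)$.

In practice the $k$-th evaluation of $T$, at a point $q_k$, returns
\begin{equation}\label{eq:answer}
Tq_k+e_k
\end{equation}
with an unknown error $e_k$. The iterates of ISTA converge weakly to a minimizer whenever $\sum_k\|e_k\|<\infty$ \cite[Theorem 3.4]{CW}, a condition which goes back to Rockafellar \cite{Rockafellar}. In the superiorization methodology \cite{CDH} this property is called \emph{bounded perturbation resilience}. It allows one to steer an algorithm by deliberate summable perturbations without losing convergence.

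Reem and De Pierro \cite{RD}, motivated in part by superiorization, asked whether accelerated methods are perturbation resilient. They studied FISTA under \eqref{eq:answer} and proved resilience of the function values. For errors of order $k^{-\omega}$ they obtained the rate $O(k^{-2})$ if $\omega>3$ and $O(k^{1-\omega})$ if $1\leq\omega<3$. Other notions of inexactness are treated in \cite{DGN,SLB,VSBV}. In particular, for gradient errors Schmidt, Le Roux and Bach \cite{SLB} proved a bound of order $k^{-2}(1+\sum_{j\leq k}j\|e_j\|)^2$.

Convergence of the iterates was understood later. For variants of FISTA it holds when $\sum_k k\|e_k\|<\infty$ \cite{ACPR,AD}. For the original parameters it was proved in the exact case in \cite{BFN,JR}, and under this condition on the errors by Salzo \cite{Salzo}. The convergence need not be strong \cite{Weak}. The weight $k$ is necessary for FISTA already when $F=0$ (Remark \ref{rem:FISTA} below), so FISTA is not bounded perturbation resilient. Aujol and Dossal \cite{AD} tolerate larger errors by weakening the momentum. This requires knowing in advance how fast the errors decay, and it gives up the rate $O(1/k^2)$ even if no error occurs.

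These results concern particular algorithms. The closest lower bound for general algorithms is due to Devolder, Glineur and Nesterov \cite{DGN}, who showed that fast methods must accumulate the errors of a $(\delta,L)$-oracle. It concerns function values and a different kind of error. To the best of our knowledge, the question behind \cite{RD} has remained open: \emph{can any method be both accelerated under errors and bounded perturbation resilient?}

\subsection{Contribution:}
We answer this question for arbitrary methods, with no restriction on memory or adaptivity. The answer has three parts.
\begin{enumerate}[(i)]
\item \emph{In the worst case, no resilient method is faster than ISTA.} For every resilient method, errors of arbitrarily small total size, confined to a fixed number of initial steps, force a worst-case gap of at least $c/k$ at all later steps (Theorem \ref{thm:limit}). This holds on the real line and for randomized methods. In infinite dimension it holds for deterministic methods even if they can evaluate $F$ exactly (Theorem \ref{thm:values}). Moreover, no deterministic resilient method satisfies an estimate of the type proved in \cite{RD,SLB}, even with a constant which depends on the problem and on the errors (Theorem \ref{thm:fixed}).

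\item \emph{On each fixed problem, resilience and acceleration are compatible.} We construct a resilient, strongly convergent method which uses only the answers \eqref{eq:answer} (Theorem \ref{thm:main} and Corollary \ref{cor:power}). Without errors it satisfies the usual $O(1/k^2)$ bound. For finite $g$ its rate is $o(1/k^2)$ whenever $\sum_kk\|e_k\|<\infty$, and $O(k^{-2}+d_k)$ whenever $\|e_k\|=O(d_k)$. Here $(d_k)$ is any member of a prescribed countable family, and the method is not told which one.

\item \emph{Countability is the exact limit.} A family of decay rates can be served in this way by one deterministic method if and only if it has countably many orders of magnitude (Corollary \ref{cor:criterion}). Thus all rational exponents $\omega\in(1,2)$ can be served together, but not all real ones.
\end{enumerate}

Several ingredients are borrowed. Lemma \ref{lem:FISTA} adapts the energy argument of \cite{BT,RD,SLB}. Our stopping rule is a discrepancy principle; early stopping of accelerated methods at a known noise level appears in \cite{Neubauer,VGDS}. Strong convergence comes from the anchoring of Browder \cite{Browder} and Halpern \cite{Halpern}. Testing a countable list of hypotheses is an idea of Gold \cite{Gold} and Cover \cite{Cover}, and the contrast between (i) and (ii) parallels that between uniform and universal learning rates \cite{BHMHY}. The lower bounds use resisting oracles \cite{NY} and are related in spirit to Bakushinskii's veto on regularization with an unknown noise level \cite{Bak}.

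\subsection{Paper layout:}
Section \ref{sec:Method} fixes the setting and defines the method. Its convergence is proved in Section \ref{sec:Converge}, and the impossibility theorems in Section \ref{sec:Impossible}. Section \ref{sec:Super} discusses superiorization. Two auxiliary lemmas are proved in the appendix (Section \ref{sec:Appendix}).

\section{Basic assumptions and the formulation of the method}\label{sec:Method}

\subsection{Basic assumptions:}
Let $H$ be a real Hilbert space and let $L>0$. A \emph{problem} is a function $F=f+g$ with a nonempty set $S$ of minimizers. Here $f:H\to\R$ is convex with an $L$-Lipschitz derivative, and $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. We write $F^*:=\min F$ and call $F(x)-F^*$ the \emph{gap} at $x$. Let
\[
Ty:=\argmin_{x\in H}\{\langle f'(y),x\rangle+0.5L\|x-y\|^2+g(x)\}.
\]
This is the operator $p_L$ of \cite{BT,RD}. It is nonexpansive and its fixed point set is $S$ \cite{BC}. By \cite[Lemma 3.1]{RD},
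\begin{equation}\label{eq:FB}
F(Ty)-F(x)\leq 0.5L\left(\|y-x\|^2-\|Ty-x\|^2\right),\quad\forall\,x,y\in H.
\end{equation}

\begin{defin}
A \emph{method} knows $L$ and a starting point $x_0$. At step $k\geq1$ it makes one \emph{call}: it chooses $q_k\in H$ and receives the answer \eqref{eq:answer}. Then it outputs a point $x_k$. Both $q_k$ and $x_k$ are arbitrary functions of the answers received so far and, for a randomized method, of a random seed. A deterministic method is \emph{resilient} if $(x_k)$ converges weakly to a point of $S$ for every problem and all errors with $\sum_k\|e_k\|<\infty$. A randomized method is resilient if this holds almost surely.
\end{defin}

Perturbations of the argument of $T$ are included, because $T(q+b)=Tq+e$ with $\|e\|\leq\|b\|$.

\subsection{Hypotheses on the error terms:}
An \emph{envelope} is a positive nonincreasing sequence $d=(d_k)_{k\geq1}$ such that $d_k\to0$ and $\sup_kd_k/d_{2k}<\infty$. Two envelopes have the same \emph{order} if their ratio is bounded above and bounded away from zero. Consider the following two kinds of statements about the errors:
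\[
\mathsf{S}(M):\ \ \sum_{k=1}^\infty k\|e_k\|\leq M,
\qquad\qquad
\mathsf{E}(M,d):\ \ \|e_k\|\leq Md_k\ \ \forall\,k\geq1.
\]
Fix a countable set $\D$ of envelopes and a number $M_0>0$. Let $\Hy_0:=\mathsf{S}(M_0)$, and let $\Hy_1,\Hy_2,\ldots$ enumerate all $\mathsf{S}(M)$ and $\mathsf{E}(M,d)$ with $M$ a positive integer and $d\in\D$. We call these the \emph{hypotheses}. None of them is assumed to be true. Hypothesis $\Hy_i$ is given the \emph{radius} $\rho_i$, where $\rho_0:=\infty$ and $\rho_i:=1/i$ for $i\geq1$.

\subsection{The definition of the scheme:}
Let $t_0:=0$ and $t_l:=(1+\sqrt{1+4t_{l-1}^2})/2$ for $l\geq 1$. The scheme, which we call \emph{audited FISTA}, works in rounds $n=0,1,2,\ldots$. Round $n$ consists of four blocks of $N:=2^n$ calls each. Calls which are not needed are made at $x_0$ and ignored.\\

\noindent{\bf Input:} $x_0$, $\D$, $M_0$.

\noindent{\bf Block 1 (pilot):} Produce a point $a_n\in H$. The default choice is described below.

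\noindent{\bf Block 2 (FISTA):} Let $u_0:=z_0:=a_n$. For $l=1,\ldots,N$ let
\begin{equation}\label{eq:FISTA}
y_l:=\Big(1-\frac1{t_l}\Big)u_{l-1}+\frac1{t_l}z_{l-1},\qquad
u_l:=Ty_l+\varepsilon_l,\qquad
z_l:=z_{l-1}+t_l(u_l-y_l),
\end{equation}
where $\varepsilon_l$ denotes the error of the call at $y_l$. Record
\[
\zeta_l:=\|z_l-a_n\|,\qquad Z_l:=\max\{\zeta_1,\ldots,\zeta_l\}.
\]
For $\sigma\geq0$ let $\kappa(\sigma)$ be the first $l\in\{1,\ldots,N\}$ such that
\begin{equation}\label{eq:stop}
\zeta_l<8\sigma t_l^2,
\end{equation}
and let $\kappa(\sigma):=N$ if there is no such $l$. In particular $\kappa(0)=N$.

\noindent{\bf Block 3 (audit):} Repeat once each of the $N-1$ calls made in Block 2 of the earlier rounds. If call number $j$ is repeated as call number $j'$, let $c_j$ be the distance between the two answers. Thus $c_j=\|e_j-e_{j'}\|$. The hypothesis $\mathsf{S}(M)$ \emph{passes} the audit if $\sum_jjc_j\leq M$. The hypothesis $\mathsf{E}(M,d)$ passes if $c_j\leq2Md_j$ for all these $j$.

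\noindent{\bf Block 4 (output):} Let $\sigma_i:=0$ if $\Hy_i=\mathsf{S}(M)$, and $\sigma_i:=2Md_N$ if $\Hy_i=\mathsf{E}(M,d)$. Call $\Hy_i$ \emph{admissible} if
\[
i\leq n,\qquad \Hy_i\ \text{passes the audit},\qquad Z_{\kappa(\sigma_i)}\leq\rho_i.
\]
Select an admissible hypothesis with the smallest $\sigma_i$ and let $\kappa:=\kappa(\sigma_i)$. If none is admissible, let $\kappa:=1$. Make $N$ calls at $y_\kappa$ and let $X_n$ be the mean of the answers.\\

The output is $x_k:=X_n$, where $n$ is the last round completed by step $k$ (and $x_k:=x_0$ for $k<4$). We denote by $\hat x_k$ the exact point $Ty_\kappa$ of that round. Round $n$ consists of the calls $4(N-1)<k\leq4(2N-1)$. Hence
\begin{equation}\label{eq:index}
k\geq N\ \text{ for each call $k$ of round $n$},\qquad k<16N\ \text{ as long as $X_n$ is the output}.
\end{equation}

The \emph{default pilot} uses numbers $\theta_n\in[1/(n+2),1/2]$ such that $\theta_n\to0$ and $d_{2^n}/\theta_n\to0$ for each $d\in\D$. It starts from $a:=x_0$ and performs $N$ times the update
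\begin{equation}\label{eq:pilot}
a\leftarrow\theta_nx_0+(1-\theta_n)(Ta+e),
\end{equation}
where $Ta+e$ is the answer to a call at $a$. The result is $a_n$. Suitable numbers exist. Indeed, if $\D=\{d^1,d^2,\ldots\}$, then $d^*_k:=\sum_i2^{-i}d^i_k/d^i_1$ tends to zero, and we can take $\theta_n:=\max\{1/(n+2),\,0.5\sqrt{d^*_{2^n}}\}$.

\begin{remark}\label{rem:FISTA}
Eliminating $z_l$ from \eqref{eq:FISTA} gives $y_{l+1}=u_l+\frac{t_l-1}{t_{l+1}}(u_l-u_{l-1})$, so Block 2 is the perturbed FISTA of \cite{RD}. If $F=0$, then $z_l=z_0+\sum_{j\leq l}t_j\varepsilon_j$ and $u_l=t_l^{-2}\sum_{j\leq l}t_jz_j$. Hence an uninterrupted run of FISTA diverges whenever the errors have a common direction and $\sum_jj\|\varepsilon_j\|=\infty$.
\end{remark}

\begin{remark}
The audit and the radii have different roles. The audit eventually exposes any one hypothesis which keeps misleading the method. It cannot expose all of them by a fixed time, and fresh hypotheses could mislead the method forever. The radii make the damage done by late hypotheses tend to zero. A true hypothesis is not harmed by its radius, because the moves it proposes tend to zero.
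\end{remark}

\section{The convergence theorem}\label{sec:Converge}

We need three lemmas. The first two concern one run of Block 2. In them $\bar x\in S$ is arbitrary, and
\[
r:=\|a_n-\bar x\|,\qquad B_l:=\sum_{j=1}^lt_j\|\varepsilon_j\|,\qquad\Delta_l:=F(Ty_l)-F^*.
\]
We use the following standard relations, valid for $l\geq1$:
\begin{equation}\label{eq:t}
t_l^2-t_l=t_{l-1}^2,\qquad\sum_{j=1}^lt_j=t_l^2,\qquad t_{l-1}\leq t_l\leq t_{l-1}+1,\qquad \frac{l+1}2\leq t_l\leq l.
\end{equation}

\begin{lem}\label{lem:FISTA}
For each $l\in\{1,\ldots,N\}$,
\begin{equation}\label{eq:ZB}
Z_l\leq2r+7B_l,\qquad\Delta_l\leq\frac{L(r+7B_l)^2}{2t_l^2}.
\end{equation}
If $\|\varepsilon_j\|\leq\delta$ for all $j$, then also
\begin{equation}\label{eq:post}
\Delta_l\leq\frac{L\max\{2r\zeta_l-\zeta_l^2,\,0\}}{2t_l^2}+4L\delta(r+Z_l).
\end{equation}
\end{lem}

The proof is in the appendix. Estimate \eqref{eq:post} says that errors do not accumulate as long as the observable quantity $Z_l$ stays bounded.

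\begin{lem}\label{lem:stop}
Suppose that $\|\varepsilon_j\|\leq\delta$ for all $j$. Let $\sigma\geq0$ and $\kappa=\kappa(\sigma)$. Then
\begin{equation}\label{eq:stopgap}
\Delta_\kappa\leq\frac{2Lr^2}{N^2}+8L\sigma r+4L\delta(r+Z_\kappa).
\end{equation}
If in addition $\delta\leq\sigma$, then $Z_\kappa\leq58r+7\sigma$.
\end{lem}

\begin{proof}
If \eqref{eq:stop} holds for $l=\kappa$, then the first term of \eqref{eq:post} is at most $Lr\zeta_\kappa/t_\kappa^2\leq8L\sigma r$. Otherwise $\kappa=N$, and this term is at most $Lr^2/(2t_N^2)\leq2Lr^2/N^2$. This proves \eqref{eq:stopgap}.

Now let $\delta\leq\sigma$. By \eqref{eq:t} and \eqref{eq:ZB}, $Z_l\leq2r+7\sigma t_l^2$ for all $l$. This settles the case $\kappa=1$. If $\kappa\geq2$, then \eqref{eq:stop} fails for $l=\kappa-1$, so
\[
8\sigma t_{\kappa-1}^2\leq\zeta_{\kappa-1}\leq2r+7\sigma t_{\kappa-1}^2.
\]
Since $t_\kappa\leq2t_{\kappa-1}$, we get $\sigma t_\kappa^2\leq8r$ and hence $Z_\kappa\leq58r$.
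\end{proof}

The next lemma is a routine consequence of Browder's theorem, and it is also proved in the appendix.

\begin{lem}\label{lem:pilot}
Let $\bar x$ be the point of $S$ nearest to $x_0$. For the default pilot, $\|a_n-\bar x\|\leq\|x_0-\bar x\|+\sum\|e_k\|$, where the sum runs over Block 1 of round $n$. If $\sum_k\|e_k\|<\infty$, or if $\|e_k\|=O(d_k)$ for some $d\in\D$, then $a_n\to\bar x$ strongly.
\end{lem}

\begin{thm}\label{thm:main}
Suppose that $e_k\to0$ and that the pilot points $a_n$ converge strongly to some $\bar x\in S$. Then audited FISTA has the following properties.
\begin{enumerate}[(a)]
\item Both $x_k$ and $\hat x_k$ converge strongly to $\bar x$.
\item If $\sum_kk\|e_k\|<\infty$, then $F(\hat x_k)-F^*=o(k^{-2})$ and $\|x_k-\hat x_k\|=o(k^{-2})$.
\item If $\|e_k\|=O(d_k)$ for some $d\in\D$, then $F(\hat x_k)-F^*=o(k^{-2}+d_k)$ and $\|x_k-\hat x_k\|=O(d_k)$.
\end{enumerate}
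For the default pilot the assumptions hold whenever the errors are summable or are $O(d_k)$ for some $d\in\D$. In particular, the method is then resilient. It also has the following property.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item If $E:=\sum_kk\|e_k\|\leq M_0$ and $R:=\dist(x_0,S)$, then for all $k\geq4$
\[
F(\hat x_k)-F^*\leq\frac{512L(R+7E)^2}{k^2},\qquad\|x_k-\hat x_k\|\leq\frac{256E}{k^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\J_n$ be the set of the numbers of the calls in Block 2 of round $n$, and let $\J:=\bigcup_n\J_n$. Put $r_n:=\|a_n-\bar x\|$, so that $r_n\to0$. The quantities $N,\sigma_i,\kappa,Z_l,B_l,\Delta_l$ refer to round $n$, and all limits are taken as $n\to\infty$. Since $t_l\leq N$, it follows from \eqref{eq:index} that
\begin{equation}\label{eq:BN}
B_N\leq\sum_{j\in\J_n}j\|e_j\|.
\end{equation}

\noindent{\bf Step 1:} \emph{A true hypothesis passes every audit.} In one audit all the numbers $j$ and $j'$ are distinct, and $j<j'$. If $\mathsf{S}(M)$ is true, then $\sum_jjc_j\leq\sum_j(j\|e_j\|+j'\|e_{j'}\|)\leq M$. If $\mathsf{E}(M,d)$ is true, then $c_j\leq Md_j+Md_{j'}\leq2Md_j$.\\

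\noindent{\bf Step 2:} \emph{If $\Hy_i$ passes infinitely many audits, then $Z_{\kappa(\sigma_i)}\to0$.} Fix $j\in\J$. In round $n$ we have $j'\geq2^n$. Since $e_k\to0$, it follows that $c_j\to\|e_j\|$.

Suppose that $\Hy_i=\mathsf{S}(M)$. Passing to the limit along the successful audits, in each finite partial sum, gives $\sum_{j\in\J}j\|e_j\|\leq M$. Hence $B_N\to0$ by \eqref{eq:BN}, and $Z_N\leq2r_n+7B_N\to0$.

Suppose that $\Hy_i=\mathsf{E}(M,d)$. In the same way $\|e_j\|\leq2Md_j$ for all $j\in\J$. By \eqref{eq:index}, all errors in Block 2 of round $n$ are at most $2Md_N=\sigma_i$ in norm. Lemma \ref{lem:stop} gives $Z_{\kappa(\sigma_i)}\leq58r_n+14Md_N\to0$.\\

\noindent{\bf Step 3:} \emph{For the selected index we have $Z_\kappa\to0$, and (a) holds.} Fix $\epsilon>0$. If the selected hypothesis has radius at most $\epsilon$, then $Z_\kappa\leq\epsilon$. Only finitely many hypotheses have a larger radius. Each of them either passes finitely many audits, and so is not selected when $n$ is large, or is covered by Step 2. If no hypothesis is admissible, then $Z_\kappa=Z_1\leq2r_n+7\|\varepsilon_1\|$, and the right-hand side tends to zero. Thus $\limsup Z_\kappa\leq\epsilon$, and therefore $Z_\kappa\to0$.

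By \eqref{eq:FISTA}, $u_l=(1-1/t_l)u_{l-1}+z_l/t_l$. Hence $u_l$ and $y_l$ are convex combinations of $z_0,\ldots,z_l$, and
\begin{equation}\label{eq:y}
\|Ty_l-\bar x\|\leq\|y_l-\bar x\|\leq r_n+Z_l.
\end{equation}
It follows that $Ty_\kappa\to\bar x$. The difference $X_n-Ty_\kappa$ is the mean of the errors in Block 4, so it tends to zero. This proves (a).\\

\noindent{\bf Step 4:} \emph{Proof of (b).} By Steps 1 and 2, every true hypothesis is admissible for all large $n$. In case (b) some $\mathsf{S}(M)$ is true. For large $n$ the selected $\sigma_i$ is therefore zero and $\kappa=N$. By \eqref{eq:ZB} and \eqref{eq:index},
\begin{equation}\label{eq:full}
\Delta_N\leq\frac{2L(r_n+7B_N)^2}{N^2},\qquad
\|X_n-Ty_N\|\leq\frac1{N^2}\sum_{k\in\text{Block 4}}k\|e_k\|.
\end{equation}
Here $r_n$, $B_N$ and the last sum tend to zero. Since $k<16N$ as long as $X_n$ is the output, (b) follows.\\

\noindent{\bf Step 5:} \emph{Proof of (c).} Now some $\mathsf{E}(M,d)$ is true, so it is admissible for large $n$. The selected hypothesis may be false, but it satisfies $\sigma_i\leq2Md_N$. All errors of round $n$ are at most $\delta:=Md_N$ in norm. Estimate \eqref{eq:stopgap} does not require $\delta\leq\sigma_i$, and it gives
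\[
\Delta_\kappa\leq\frac{2Lr_n^2}{N^2}+LMd_N(20r_n+4Z_\kappa).
\]
By Step 3 this is $o(N^{-2}+d_N)$. Also $\|X_n-Ty_\kappa\|\leq Md_N$. Since $d$ is an envelope, there is a constant $C$ with $d_N\leq Cd_{16N}\leq Cd_k$ for all $k<16N$. This proves (c).\\

\noindent{\bf Step 6:} \emph{The default pilot.} Lemma \ref{lem:pilot} shows that the assumptions hold in the stated cases, with $\bar x$ the point of $S$ nearest to $x_0$. In case (d) the hypothesis $\Hy_0$ is true and has infinite radius, so it is admissible in every round. Hence $\kappa=N$ and \eqref{eq:full} holds for all $n$. Lemma \ref{lem:pilot} and \eqref{eq:BN} give $r_n+7B_N\leq R+7E$. Now (d) follows from $k<16N$.
\end{proof}

\begin{cor}\label{cor:power}
Use the default pilot, and let $\D$ consist of the sequences $(k^{-\omega})_{k\geq1}$ with rational $\omega\in(0,2]$. Suppose that $g$ is finite and $\|e_k\|=O(k^{-\omega})$ for some real $\omega>0$. Then $x_k$ converges strongly to the minimizer nearest to $x_0$, and
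\[
F(x_k)-F^*=
\begin{cases}
o(k^{-2}),&\text{if }\omega>2,\\
O(k^{-\omega}),&\text{if }\omega\in(0,2]\text{ is rational},\\
O(k^{-\omega+\epsilon})\text{ for each }\epsilon>0,&\text{if }\omega\in(0,2)\text{ is irrational}.
\end{cases}
\]
\end{cor}

\begin{proof}
A finite lower semicontinuous convex function on $H$ is locally Lipschitz \cite{BC}. By Theorem \ref{thm:main}(a), therefore,
\begin{equation}\label{eq:Lip}
F(x_k)-F(\hat x_k)=O(\|x_k-\hat x_k\|).
\end{equation}
If $\omega>2$, apply part (b). Otherwise apply part (c) with rational exponents not exceeding $\omega$.
\end{proof}

\begin{remark}
Consider errors of order $k^{-3/2}$. The bound of \cite{RD} for FISTA is $O(k^{-1/2})$, a bound of the type in \cite{SLB} gives $O(k^{-1})$, and the iterates of FISTA can diverge. Audited FISTA converges strongly with the rate $O(k^{-3/2})$. With the same input it has the rate $O(k^{-2})$ under errors of order $k^{-2}$, which need not satisfy the condition $\sum_kk\|e_k\|<\infty$ of \cite{Salzo}. Theorem \ref{thm:fixed}(b) below shows that the exponent $\omega$ cannot be improved. The exponent $2$ is the classical limit for exact computations \cite{NY}.
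\end{remark}

\section{The impossibility theorems}\label{sec:Impossible}

Throughout this section $L=1$, $g=0$ and $x_0=0$, so that $Ty=y-F'(y)$. The proofs share one idea. A method whose gap after $k$ steps is at most $\tau_k$ must react by then to a slope of order $\tau_k$. Errors of total size about $k\tau_k$ can imitate such a slope. If $k\tau_k$ can be made arbitrarily small, the imitation can be repeated infinitely often at a summable cost.

Let $\nu$ be a norm on the finitely supported real sequences which is monotone in the absolute values of the entries and satisfies $\nu(1,0,0,\ldots)\geq1$. Put
\[
\nu(e):=\sup_m\nu(\|e_1\|,\ldots,\|e_m\|,0,\ldots),\qquad
W_k:=\nu(\underbrace{1,\ldots,1}_{k},0,\ldots).
\]
The main case is $\nu(e)=\sum_k\|e_k\|$, where $W_k=k$. On $H=\R$ consider the problems
\[
F_s(x):=sx+0.5\dist(x,[-1,1])^2,\qquad s\in[-1,1].
\]
Each of them has a minimizer in $[-2,2]$.

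\begin{thm}\label{thm:limit}
Let $\eta\in(0,1]$. Suppose that the outputs of a possibly randomized method converge in probability on the problem $F_0$ whenever $\nu(e)\leq\eta$. Then there are an integer $m\geq0$ and $c>0$ with the following property. For every $k>m$ there are $s\in[-1,1]$ and errors with $\nu(e)\leq\eta$ and $e_j=0$ for all $j>m$, such that on the problem $F_s$
\[
\mathbb{E}\left[F_s(x_k)-F_s^*\right]\geq\frac c{W_k}.
\]
In particular, this holds for every resilient method with $\nu(e)=\sum_j|e_j|$ and $W_k=k$.
\end{thm}

\begin{proof}
Let $P$ be the projection onto $[-1,1]$. The operator of $F_s$ is $T_sy=Py-s$. For $s\neq0$ we have $F_s^*\leq F_s(-\sign s)=-|s|$, and hence
\begin{equation}\label{eq:tilt}
F_s(x)-F_s^*\geq|s|(1+x\sign s).
\end{equation}

Suppose that the conclusion fails. Let $m_0:=0$ and $c_n:=2^{-n-1}\eta$. For $n=1,2,\ldots$ we can choose $m_n>m_{n-1}$ such that
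\begin{equation}\label{eq:fast}
\mathbb{E}\left[F_s(x_{m_n})-F_s^*\right]<\frac{c_n}{8W_{m_n}}
\end{equation}
for all $s\in[-1,1]$ and all errors which vanish after step $m_{n-1}$ and satisfy $\nu(e)\leq\eta$. Define
\[
s_n:=\frac{(-1)^nc_n}{W_{m_n}},\qquad e^*_j:=-s_n\quad\text{for }m_{n-1}<j\leq m_n.
\]
Then $\nu(e^*)\leq\sum_n|s_n|W_{m_n}=\eta/2$. Let $(x_k)$ be the outputs on $F_0$ with the errors $e^*$. They converge in probability.

Fix $n$. Let $e_j:=e_j^*+s_n$ for $j\leq m_n$ and $e_j:=0$ for $j>m_n$. These errors vanish after step $m_{n-1}$, and $\nu(e)\leq\eta/2+c_n\leq\eta$. Moreover,
\[
T_0y+e^*_j=T_{s_n}y+e_j,\qquad\forall\,y\in\R,\ \forall\,j\leq m_n.
\]
Hence $x_{m_n}$ is also the output on $F_{s_n}$ with the errors $e$. By \eqref{eq:fast} and Markov's inequality, $F_{s_n}(x_{m_n})-F_{s_n}^*<|s_n|/2$ with probability at least $3/4$. On this event \eqref{eq:tilt} gives $(-1)^nx_{m_n}<-1/2$. Thus for every $n$ we have $|x_{m_n}-x_{m_{n+1}}|>1$ with probability at least $1/2$. This contradicts convergence in probability.
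\end{proof}

\begin{remark}
The order $1/k$ is attained. ISTA is resilient, and if its errors have sum at most $\eta$ and vanish after step $m$, then its gap is at most $L(\dist(x_0,S)+\eta)^2/(2(k-m))$ by \cite[Theorem 3.1]{BT}. For $\nu(e)=\sum_kk^\alpha\|e_k\|$ with $\alpha\in(0,1)$, the theorem gives the order $k^{-1-\alpha}$. So a loss of speed such as the one in \cite{AD} is unavoidable in worst-case bounds. The theorem also shows that no resilient method can satisfy Theorem \ref{thm:main}(d) for all $M_0$ at once. Finally, the method may know the whole family $(F_s)$, so exact second derivatives would not help it.
\end{remark}

In the above construction, exact values of $F$ would expose the false slopes. Such values are used in backtracking and in restart rules. In infinite dimension they do not suffice even to keep the outputs bounded.

\begin{thm}\label{thm:values}
Let $H$ be infinite dimensional and let $\eta\in(0,1]$. Consider a deterministic method which may also evaluate $F$ exactly at finitely many points in each step. Suppose that its outputs are bounded for every problem and all errors with $\sum_j\|e_j\|\leq\eta$. Then there are $m\geq0$ and $R,c>0$ with the following property. For every $k>m$ there are a problem with $\dist(0,S)\leq R$, and errors with $\sum_j\|e_j\|\leq\eta$ which vanish after step $m$, such that $F(x_k)-F^*\geq c/k$.
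\end{thm}

\begin{proof}
{\bf Step 1:} Suppose that the conclusion fails. Let $m_0:=0$ and $b_n:=2^{-n}$. For $n\geq1$ choose $m_n>m_{n-1}$ such that
\begin{equation}\label{eq:fast2}
F(x_{m_n})-F^*<\frac{\eta b_n^2}{9m_n}
\end{equation}
whenever $\dist(0,S)\leq n+1$ and the errors have sum at most $\eta$ and vanish after step $m_{n-1}$.

Let $h(t):=\sqrt{1+(t-1)^2}-\sqrt2$. Then $h(0)=0$, $|h'|\leq1$ and $0<h''\leq1$. The minimizer of $h$ is $1$, and $h(t)-h(1)>1/9$ for $t\leq1/2$. Define
\[
s_n:=\frac{\eta b_n}{m_n},\qquad\lambda_n:=\frac{b_n}n,\qquad h_n(t):=s_nb_nh(t/b_n).
\]
Then $|h_n'|\leq s_n$ and $0<h_n''\leq1$, and the minimizer of $h_n$ is $b_n$.\\

\noindent{\bf Step 2:} We construct orthonormal vectors $u_1,u_2,\ldots$ together with a run of the method. Stage $n$ consists of the steps $m_{n-1}<k\leq m_n$. A point is \emph{visited} if the method makes a call or evaluates the function there.

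At the start of stage $n$ choose a unit vector $v_n$ orthogonal to $u_1,\ldots,u_{n-1}$ and to all points visited so far. During the stage give the exact answers and values of the problem
\[
G_n(x):=\sum_{i<n}h_i(\langle u_i,x\rangle)+h_n(\lambda_n\langle v_n,x\rangle).
\]
At the end of the stage choose a unit vector $w_n$ orthogonal to $u_1,\ldots,u_{n-1},v_n$ and to all points visited so far. Let $u_n:=\lambda_nv_n+\sqrt{1-\lambda_n^2}\,w_n$. Finally, let
\[
G_\infty(x):=\sum_{i=1}^\infty h_i(\langle u_i,x\rangle).
\]
All these functions are convex with $1$-Lipschitz derivatives. The function $G_\infty$ is minimized by $\sum_ib_iu_i$. The function $G_n$ is minimized by $\sum_{i<n}b_iu_i+nv_n$, whose norm is at most $n+1$.\\

\noindent{\bf Step 3:} Let $y$ be visited in stage $i$. Then $\langle u_i,y\rangle=\lambda_i\langle v_i,y\rangle$, and $\langle u_l,y\rangle=\langle v_l,y\rangle=0$ for all $l>i$. Since $h_l(0)=0$ and $\|u_i-\lambda_iv_i\|\leq1$, it follows that
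\[
G_n(y)=G_i(y),\qquad\|G_n'(y)-G_i'(y)\|\leq\sum_{l\geq i}s_l,\qquad i\leq n\leq\infty.
\]
The sum of these bounds over all steps is $\sum_ls_lm_l=\eta$. Hence the whole run is a run on $G_\infty$ with exact values and with errors of sum at most $\eta$. So its outputs are bounded.

For the same reason, the first $m_n$ steps form a run on $G_n$ with exact values, whose errors have sum at most $\eta$ and vanish after step $m_{n-1}$. If $\langle v_n,x_{m_n}\rangle\leq n/2$, then the gap of $G_n$ at $x_{m_n}$ would exceed $s_nb_n/9$, contrary to \eqref{eq:fast2}. Thus $\|x_{m_n}\|>n/2$ for all $n$, a contradiction.
\end{proof}

In the last two theorems the hard problem depends on $k$. We now turn to fixed problems, for which we use the following construction.

Fix a deterministic method on $H=\R$. For a compact interval $J$ of length $|J|$, let $\psi_J(x):=\chi(\dist(x,J))$, where $\chi(t):=t^2/2$ for $t\leq1$ and $\chi(t):=t-1/2$ for $t>1$. Then $\psi_J$ is convex, $|\psi_J'|\leq1$, and $\psi_J'$ is $1$-Lipschitz. Let $I_0:=[0,1]$, $\Phi_0:=0$ and $K_0:=0$.

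At the start of stage $n\geq1$ we choose an integer $K_n>K_{n-1}$ and a number $s_n\in(0,2^{-n}]$. Both may depend on the earlier stages. Let $J_n$ be the left fifth of $I_{n-1}$ if $n$ is odd, and its right fifth if $n$ is even. The calls $K_{n-1}<k\leq K_n$ receive the exact answers for $\Phi_{n-1}+s_n\psi_{J_n}$. There are two possible outcomes.
\begin{itemize}
\item If $\dist(x_{K_n},J_n)\leq|J_n|$, the method \emph{follows}. We put $\Phi_n:=\Phi_{n-1}$ and $I_n:=I_{n-1}$.
\item Otherwise it \emph{refuses}. We put $\Phi_n:=\Phi_{n-1}+s_n\psi_{J_n}$ and $I_n:=J_n$.
\end{itemize}
Thus a slope becomes part of the problem exactly when the method ignores it. Let $F:=\lim_n\Phi_n$.

\begin{lem}\label{lem:game}
The function $F$ is a problem with $F^*=0$, and the construction is a run on $F$ with the following properties.
\begin{enumerate}[(i)]
\item In stage $n$ we have $|e_k|\leq\sum_{i\geq n}s_i$. If the method refuses in this stage, then $|e_k|\leq\sum_{i>n}s_i$ and $F(x_{K_n})\geq25^{-n}s_n/2$.
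\item If $(x_k)$ converges, then the method refuses infinitely often.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\sum_ns_n\leq1$, the function $F$ is convex with a $1$-Lipschitz derivative. It is nonnegative and vanishes on the nonempty set $\bigcap_nI_n$. In stage $n$ the error is $e_k=(F-\Phi_{n-1}-s_n\psi_{J_n})'(q_k)$, which gives both bounds on $|e_k|$. After a refusal $F\geq s_n\psi_{J_n}$ and $\dist(x_{K_n},J_n)>|J_n|\geq5^{-n}$. This proves (i).

If there are finitely many refusals, then $I_n$ is eventually a fixed interval $[\alpha,\alpha+5\ell]$ with $\ell>0$. Then $x_{K_n}\leq\alpha+2\ell$ for large odd $n$, and $x_{K_n}\geq\alpha+3\ell$ for large even $n$. This proves (ii).
\end{proof}

A family $(d^\omega)_{\omega\in\Omega}$ of envelopes is called \emph{regular} if $\Omega$ is a complete separable metric space and $\omega\mapsto d^\omega_k$ is continuous for each $k$. This is a mild condition: every nonempty Borel set of envelopes can be parametrized in this way.

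\begin{thm}\label{thm:fixed}
Consider any deterministic method on $H=\R$.
\begin{enumerate}[(a)]
\item Let $w_j>0$, let $\Psi:[0,\infty)\to(0,\infty)$ be nondecreasing, and let $\tau_k>0$ satisfy $\liminf_kk\tau_k=0$. If the method is resilient, then there are a problem and summable errors for which
\[
\limsup_{k\to\infty}\frac{F(x_k)-F^*}{\tau_k\,\Psi\big(\sum_{j\leq k}w_j|e_j|\big)}=\infty.
\]
\item Let $d$ be an envelope and let $\gamma_k\to0$. There are a problem and errors with $|e_k|\leq d_k$ for which either $(x_k)$ diverges, or $F(x_k)-F^*\geq\gamma_kd_k$ for infinitely many $k$.
\item Let $(d^\omega)_{\omega\in\Omega}$ be a regular family with uncountably many orders. There are $\omega\in\Omega$, a problem, and errors with $|e_k|\leq4d^\omega_k$ for which either $(x_k)$ diverges, or $F(x_k)-F^*$ is not $O(d^\omega_k)$.
\end{enumerate}
\end{thm}

\begin{proof}
In each part we specify $K_n$ and $s_n$ and apply Lemma \ref{lem:game}.

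(a) Let $V_n:=1+\sum_{j\leq K_n}w_j$. Choose $K_n>\max\{K_{n-1},V_{n-1}\}$ such that
\[
K_n\tau_{K_n}\Psi(V_{n-1})\leq100^{-n},
\]
and let $s_n:=2^{-n}/K_n$. Then $\sum_k|e_k|\leq\sum_ns_nK_n=1$. So $(x_k)$ converges and the method refuses infinitely often.

Suppose that it refuses in stage $n$. Since $K_i>V_n$ for $i>n$, the errors of this stage are at most $1/V_n$. The earlier errors are at most $1$. Hence $\sum_{j\leq K_n}w_j|e_j|\leq(V_{n-1}-1)+1=V_{n-1}$. Also $F(x_{K_n})\geq50^{-n}/(2K_n)$. The quotient in (a) is therefore at least $2^{n-1}$ at $k=K_n$.

(b) Choose $K_n$ so large that $d_{K_n}\leq1$ and $\gamma_{K_n}\leq50^{-n}/2$, and let $s_n:=2^{-n}d_{K_n}$. In stage $n$ we have $|e_k|\leq d_{K_n}\leq d_k$. Each refusal gives $F(x_{K_n})\geq\gamma_{K_n}d_{K_n}$.

(c) Call an open set $U\subseteq\Omega$ \emph{rich} if the envelopes $d^\omega$, $\omega\in U$, have uncountably many orders. Call a point rich if all its open neighborhoods are rich. Since $\Omega$ is separable, the points which are not rich are covered by countably many open sets which are not rich. So these points account for only countably many orders. Consequently, every rich open set contains two rich points whose envelopes have different orders.

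Let $U_0:=\Omega$ and $\mu_0:=1$. At the start of stage $n$ choose rich points $\alpha,\beta\in U_{n-1}$ with $\limsup_kd^\alpha_k/d^\beta_k=\infty$. Then choose $K_n>K_{n-1}$ such that the numbers $s_n:=d^\alpha_{K_n}$ and $\mu_n:=d^\beta_{K_n}$ satisfy
\[
50^n\mu_n\leq s_n\leq2^{-n}\mu_{n-1}.
\]
Let $\omega_n:=\alpha$ if the method follows, and $\omega_n:=\beta$ if it refuses. Let $U_n$ be an open ball around $\omega_n$, of radius at most $2^{-n}$, whose closure lies in $U_{n-1}$ and on which
\[
0.5\,d^{\omega_n}_{K_n}\leq d^\omega_{K_n}\leq2\,d^{\omega_n}_{K_n}.
\]
The set $U_n$ is rich, so the construction continues. By completeness there is a point $\omega\in\bigcap_nU_n$.

The sequence $(\mu_n)$ decreases, so $\sum_{i>n}s_i\leq\mu_n\leq s_n$. For either outcome of stage $n$, its errors therefore satisfy
\[
|e_k|\leq2d^{\omega_n}_{K_n}\leq4d^\omega_{K_n}\leq4d^\omega_k.
\]
If $(x_k)$ converges, there are infinitely many refusals. Each of them gives
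\[
F(x_{K_n})\geq25^{-n}s_n/2\geq2^{n-1}\mu_n\geq2^{n-2}d^\omega_{K_n}.\qedhere
\]
\end{proof}

\begin{remark}
Along a convergent run, the estimate of \cite[Theorem 3.6]{RD} has the form excluded in part (a), with $\tau_k=k^{-2}$, $w_j=j^2$ and $\Psi(t)=1+t$. The estimate of \cite{SLB} has this form with $w_j=j$ and $\Psi(t)=(1+t)^2$. Hence no deterministic modification of FISTA which uses only the answers \eqref{eq:answer} can be resilient and keep either estimate for all summable errors.
\end{remark}

\begin{cor}\label{cor:criterion}
Let $(d^\omega)_{\omega\in\Omega}$ be a regular family of envelopes with $d_k^\omega\geq k^{-2}$ for all $k$ and $\omega$. The following are equivalent.
\begin{enumerate}[(i)]
\item In every Hilbert space there is a deterministic method with this property: whenever $g$ is finite, $\omega\in\Omega$ and $\|e_k\|=O(d_k^\omega)$, the outputs converge to a minimizer and $F(x_k)-F^*=O(d_k^\omega)$.
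\item The family has countably many orders.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:fixed}(c) shows that (i) implies (ii). Conversely, let $\D$ contain one envelope of each order, use the default pilot, and apply Theorem \ref{thm:main} and \eqref{eq:Lip}.
\end{proof}

\section{Superiorization}\label{sec:Super}

\subsection{Background}
A superiorized version of ISTA replaces the iteration $\xi_{j+1}=T\xi_j$ by
\begin{equation}\label{eq:super}
\xi_{j+1}=T(\xi_j+\beta_jv_j).
\end{equation}
Here the steps $\beta_j\geq0$ are summable, and the bounded directions $v_j$ are chosen to reduce a secondary cost function $\phi$ \cite{CDH}. Reem and De Pierro proposed to insert such perturbations into FISTA. Remark \ref{rem:FISTA} shows that summability is then not enough for convergence.

\subsection{Our contribution}
Theorem \ref{thm:main} allows any convergent pilot, so the steering can be separated from the acceleration.

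\begin{cor}\label{cor:super}
Let $H$ be finite dimensional and let the errors be summable. In Block 1 of each round perform the next $N$ steps of \eqref{eq:super}, with the inexact answers, and let $a_n$ be the current iterate. Then $(\xi_j)$ converges to a minimizer $\xi_\infty$, the outputs $x_k$ converge to the same point, and parts (b) and (c) of Theorem \ref{thm:main} hold.
\end{cor}

\begin{proof}
Since $T$ is nonexpansive, $(\xi_j)$ is a run of ISTA with summable errors. It converges to a minimizer by \cite[Theorem 3.4]{CW}. Now apply Theorem \ref{thm:main}.
\end{proof}

Whatever reduction of $\phi$ the superiorized algorithm achieves in the limit is therefore retained. The asymptotic rate in $F$ depends only on the computational errors, however slowly the summable steps $\beta_j$ decay. The corollary does not assert that $\xi_\infty$ is better than the unperturbed limit, since that depends on the choice of the directions $v_j$.

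\subsection{Concluding remarks}
Audited FISTA stores the calls made in all earlier FISTA blocks, and we have not tried to optimize its memory or its constants. The asymptotic form of Theorem \ref{thm:main}(b), on the other hand, is forced by Theorem \ref{thm:limit}. It would be interesting to find a version with bounded memory, to treat an unknown constant $L$, and to extend Theorems \ref{thm:values} and \ref{thm:fixed} to randomized methods.

\section{Appendix}\label{sec:Appendix}

\begin{proof}[{\bf Proof of Lemma \ref{lem:FISTA}}]
Put $p_j:=Ty_j=u_j-\varepsilon_j$, with $p_0:=u_0$, $\varepsilon_0:=0$ and $\Delta_0:=0$. Let
\[
w_j:=z_j-\bar x,\qquad\alpha_j:=(t_j-1)\varepsilon_{j-1},\qquad\beta_j:=t_j\varepsilon_j.
\]
By \eqref{eq:t}, $\|\alpha_j\|\leq\|\beta_{j-1}\|$. Let $x:=(1-1/t_j)p_{j-1}+\bar x/t_j$. By convexity, $F(x)-F^*\leq(1-1/t_j)\Delta_{j-1}$; for $j=1$ this holds because $x=\bar x$. From \eqref{eq:FISTA} we have $t_jy_j=(t_j-1)u_{j-1}+z_{j-1}$ and $t_ju_j=(t_j-1)u_{j-1}+z_j$. Hence
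\[
t_j(y_j-x)=w_{j-1}+\alpha_j,\qquad t_j(p_j-x)=w_j+\alpha_j-\beta_j.
\]
Apply \eqref{eq:FB} to $x$ and $y_j$, multiply by $2t_j^2/L$, and use \eqref{eq:t}:
\begin{align*}
\frac2L\left(t_j^2\Delta_j-t_{j-1}^2\Delta_{j-1}\right)
&\leq\|w_{j-1}+\alpha_j\|^2-\|w_j+\alpha_j-\beta_j\|^2\\
&\leq\|w_{j-1}\|^2-\|w_j\|^2+2\langle\alpha_j,z_{j-1}-z_j\rangle+2\langle\beta_j,w_j\rangle+\|\alpha_j\|^2.
\end{align*}
For $j\leq l$ we have $\|z_{j-1}-z_j\|\leq2Z_l$ and $\|w_j\|\leq r+Z_l$. Also $\|w_0\|=r$ and $\|w_l\|\geq|r-\zeta_l|$. Let $A_l:=\max_{j\leq l}\|\beta_j\|$, so that $A_l\leq B_l$. Summing over $j=1,\ldots,l$ gives
\begin{equation}\label{eq:energy}
0\leq\frac2Lt_l^2\Delta_l\leq2r\zeta_l-\zeta_l^2+B_l(2r+6Z_l+A_l).
\end{equation}

Apply \eqref{eq:energy} at an index $j\leq l$ with $\zeta_j=Z_l$. This yields
\[
Z_l^2\leq2rZ_l+6B_lZ_l+B_l(2r+B_l),
\]
which is impossible if $Z_l>2r+7B_l$. So the first inequality in \eqref{eq:ZB} holds. Substituting it into \eqref{eq:energy} and using $2r\zeta_l-\zeta_l^2\leq r^2$, we obtain
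\[
\frac2Lt_l^2\Delta_l\leq r^2+14rB_l+43B_l^2\leq(r+7B_l)^2.
\]
This is the second inequality in \eqref{eq:ZB}.

Now suppose that $\|\varepsilon_j\|\leq\delta$ for all $j$. Then $B_l\leq t_l^2\delta$ and $A_l\leq t_l\delta$. If $t_l\delta\leq Z_l$, then the last term of \eqref{eq:energy} is at most $t_l^2\delta(2r+7Z_l)$, and \eqref{eq:post} follows. If $t_l\delta>Z_l$, then by \eqref{eq:FISTA}
\[
\|y_l-p_l\|\leq\frac{\|z_l-z_{l-1}\|}{t_l}+\delta\leq3\delta.
\]
Since $y_l$ is a convex combination of $z_0,\ldots,z_l$, we have $\|y_l-\bar x\|\leq r+Z_l$. Inequality \eqref{eq:FB} with $x=\bar x$ now gives
\[
\Delta_l\leq L\langle y_l-p_l,y_l-\bar x\rangle\leq3L\delta(r+Z_l),
\]
and \eqref{eq:post} follows again.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:pilot}}]
For $\theta\in(0,1)$ the map $G_\theta a:=\theta x_0+(1-\theta)Ta$ is a $(1-\theta)$-contraction. Let $b_\theta$ be its fixed point. Browder's theorem \cite{Browder} (see also \cite{BC}) states that if $T$ is a nonexpansive map of a Hilbert space which has a fixed point, then as $\theta\to0$ the points $b_\theta$ converge strongly to the fixed point of $T$ nearest to $x_0$. Thus $b_{\theta_n}\to\bar x$.

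Since $T\bar x=\bar x$, we have $\|G_\theta a-\bar x\|\leq\max\{\|x_0-\bar x\|,\|a-\bar x\|\}$. The first claim follows by induction along \eqref{eq:pilot}. The contraction property gives
\[
\|a_n-b_{\theta_n}\|\leq(1-\theta_n)^N\|x_0-b_{\theta_n}\|+\min\Big\{\sum\|e_k\|,\ \frac{\max\|e_k\|}{\theta_n}\Big\},
\]
where the sum and the maximum run over Block 1 of round $n$. The first term tends to zero because $N\theta_n\geq2^n/(n+2)\to\infty$. If the errors are summable, then the sum tends to zero. If $\|e_k\|=O(d_k)$ with $d\in\D$, then the quotient is $O(d_{2^n}/\theta_n)$ by \eqref{eq:index}, so it tends to zero. In both cases $a_n\to\bar x$.
\end{proof}

\end{document}
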